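\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Algorithm}{Algorithm}
\newcommand{\BR}{\mathbb R}
\newcommand{\BE}{\mathbb E}
\newcommand{\BG}{\mathbb G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\bf How Many Resamples Does Subset Selection by Data Depth Need? Sharp Bounds under Gaussian Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $e$-value algorithm of Majumdar and Chatterjee replaces a search over $2^p$ subsets by $p+1$ Monte Carlo averages of data depths. We determine, up to absolute constants, how many resamples these averages need. We assume a Gaussian limit for the estimator and its bootstrap, let the sample size and the reference bootstrap sample grow without bound, and keep the algorithm's direct comparison of two $e$-values. We then optimize over all affine invariant depths and all monotone summaries of the depth values. The answer depends on the variance inflation factor $\kappa$ of the irrelevant predictor to be discarded. For fixed $\kappa\ge4/3$ and a fixed error probability at most $1/8$, the number of resamples is bounded if $\kappa<2$, of order $p$ if $\kappa=2$, and of order $p^{5/2}e^{pI(\kappa)}$ if $\kappa>2$, with an explicit exponent $I(\kappa)>0$. Beyond $\kappa\approx10.82$ and for large $p$, the algorithm needs more resamples than there are subsets. We also show that for fixed $\kappa>2$, subexponentially many resamples are asymptotically no better than one: the least false selection probability tends to $(2/\pi)\arctan\sqrt{\kappa-1}$, which exceeds one half.
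\end{abstract}

\section{Introduction}\label{sec:intro}

In a regression
\begin{equation}\label{eq:lm}
\mathbf y=\mathbf X\beta+\boldsymbol\epsilon,\qquad \mathbf X\in\BR^{n\times p},
\end{equation}
the support of $\beta$ is one of $2^p$ sets. Finding the best fitting subset of a given size is NP-hard \citep{Nat95}, although integer optimization solves many instances \citep{BKM16}. \citet{MC17}, henceforth MC, proposed to avoid the search, both in \eqref{eq:lm} and in much more general models. They fit the full model once and resample its estimate. The mean depth of the resamples, relative to the bootstrap distribution, is the $e$-value of the full model. A predictor is selected when setting its coordinate to zero in every resample lowers this mean. MC argue that the selection step therefore has a cost linear in $p$.

This accounting treats the number $R_1$ of resamples in each mean as a constant. The consistency statements of MC and of \citet{MC22} let $R_1\to\infty$, and their experiments take $R_1=1000$. The framework also leaves two choices open. Any depth may be used, and the mean may be replaced by another summary, such as the quantiles used by \citet{MBMC18}. MC list the effect of both choices as a question for further study. To our knowledge, no lower bound on $R_1$ is available for any choice.

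Monte Carlo sizes have been studied in neighbouring problems. Bootstrap confidence intervals can be valid with very few resamples \citep{Hall86}, even in high dimension \citep{LL23}. In the other direction, \citet{BLO23} show that approximating halfspace depth by random projections takes exponentially many directions at points of intermediate depth. That is the closest lower bound we know. It concerns the cost of one value of one depth. The obstruction studied here remains when depth values are exact and free, and it applies to all affine invariant depths.

\paragraph{Our results}
We work in the limit in which the estimator and its bootstrap are Gaussian and the reference bootstrap sample is infinite. Let $R^*(p,\kappa,\alpha)$ be the least $R_1$ with which \emph{some} affine invariant depth and \emph{some} monotone summary discard an irrelevant predictor of variance inflation factor $\kappa$ with probability at least $1-\alpha$. Both may be tuned to $p$ and $\kappa$. For $p\ge15$, $\kappa\ge4/3$ and $\alpha\le1/8$ we prove that, up to absolute constants, $R^*(p,\kappa,\alpha)$ equals $N(p,\kappa)\log(1/\alpha)$, where
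\begin{equation}\label{eq:N}
N(p,\kappa)=\begin{cases}
\min\{p,\ (2-\kappa)^{-2}\}, & \kappa\le2,\\[2mm]
p\Bigl(1+\sqrt p\,\dfrac{\kappa-2}{\kappa-1}\Bigr)^3e^{pI(\kappa)}, & \kappa\ge2,
\end{cases}
\qquad
I(\kappa)=\frac12\Bigl\{\log(\kappa-1)-\frac{\kappa-2}{\kappa-1}\Bigr\}.
\end{equation}
The mean attains this rate with a suitable transform of halfspace depth, so other summaries gain at most a constant factor. A polynomial budget tolerates variance inflation only up to $2+O(\sqrt{\log p/p})$. For two predictors correlated only with each other, $\kappa=2$ means a correlation of about $0.71$.

Our second result says what happens on a smaller budget. For fixed $\kappa>2$ and $\log R_1=o(p)$, the best depth and summary have, as $p\to\infty$, the same error as a single resample. That error is larger than $1/2$.

An informal explanation of the exponent is as follows. Zeroing an irrelevant coordinate changes the squared Mahalanobis distance of a resample by $(\kappa-1)\xi_1^2-\xi_2^2$, with $\xi_1,\xi_2$ independent standard normal. A monotone comparison can exploit this change only where a step towards the center is more likely than the reverse step. This happens at squared distances below about $p/(\kappa-1)$. Typical resamples lie at squared distance $p$. So for $\kappa>2$ the useful resamples are a large deviation, of probability roughly $e^{-pI(\kappa)}$.

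The first lower bound applies Le Cam's two-point method to a law and its mirror image, after a monotone modification. The second adapts the circle method of \citet{Kat72}, in the continuous form that \citet{Fil10} gives for the biased Erd\H os--Ko--Rado theorem. A related rotation argument for Gaussian noise sensitivity is due to \citet{KO12}.

\paragraph{Structure of paper}
Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:method} states the algorithm and finds its limiting error probability. The bounds are in Section~\ref{sec:theory}. Section~\ref{sec:example} evaluates them for autoregressive designs, and Section~\ref{sec:conclusion} discusses their scope. The appendix contains all proofs.

\paragraph{Notations}
We write $x_+=\max(x,0)$, and $u\asymp v$ when $u/v$ lies between two positive absolute constants. The gamma law with shape $s$ and scale one is $\mathrm{Ga}(s)$, with density $g_s$. The $j$th coordinate vector is $e_j$, and $\leadsto$ denotes weak convergence. Inequalities between vectors, and scalar functions of vectors, are read coordinatewise.

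\section{Preliminaries}\label{sec:prelim}

\subsection{Method of estimation}
Let $\hat\theta$ be the full model estimate of a fixed $\theta_0\in\BR^p$ with support $\cS_0$. Let $\hat\theta_1,\hat\theta_2,\ldots$ be resampled estimates, independent and identically distributed given the data. As $n\to\infty$ with $p$ fixed, we assume the following.
\begin{enumerate}
\item[(A1)] $a_n(\hat\theta-\theta_0)\leadsto\cN(0,V)$, where $a_n\to\infty$ and $V$ is positive definite.
\item[(A2)] The conditional law of $(a_n/\tau_n)(\hat\theta_1-\hat\theta)$ converges weakly in probability to $\cN(0,V)$, where $\tau_n\to\infty$ and $\tau_n/a_n\to0$.
\item[(A3)] The reference distribution $\BG_n$ is the conditional law of $\hat\theta_1$, or the empirical law of $R$ resamples with $R=R_n\to\infty$.
\end{enumerate}
This is the Gaussian case of the setting of MC, who obtain (A2) from the generalized bootstrap theory of \citet{CB05}. We do not count the $R$ reference resamples in the cost.

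The \emph{variance inflation factor} of predictor $j$ is
\[
\kappa_j=V_{jj}(V^{-1})_{jj}\ge1 .
\]
For least squares with homoscedastic errors this is the usual regression diagnostic.

\subsection{Depth functions and summaries}
A \emph{depth} \citep{ZS00} is a map $D(x,\BG)\ge0$, defined for $x\in\BR^p$ and laws $\BG$ on $\BR^p$, with the following properties.
\begin{enumerate}
\item[(B1)] Applying one invertible affine map to both $x$ and $\BG$ leaves $D$ unchanged.
\item[(B2)] If $\BG$ is a nondegenerate Gaussian law, $D(\cdot,\BG)$ is continuous, decreases strictly along rays from the mean, and vanishes at infinity.
\item[(B3)] If $\BG'_n\leadsto\BG$ for such a $\BG$, then $D(\cdot,\BG_n')\to D(\cdot,\BG)$ uniformly.
\end{enumerate}
Every depth allowed by MC has these properties. Condition (B3) enters only through \eqref{eq:unif} below. That relation also holds for Mahalanobis depth whenever the rescaled reference distribution has consistent mean and covariance.

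By (B1) and (B2),
\begin{equation}\label{eq:profile}
D(x,\cN(0,V))=\phi(x^TV^{-1}x/2)
\end{equation}
for a continuous, strictly decreasing $\phi:[0,\infty)\to(0,\infty)$ that vanishes at infinity. We call $\phi$ the \emph{profile} of $D$.

Every such function is a profile. Halfspace depth equals $\Phi(-\|x\|)$ at $\cN(0,I_p)$, where $\Phi$ is the standard normal distribution function. Compose it with the continuous $\psi$ given by $\psi(\Phi(-\sqrt{2a}))=\phi(a)$, $\psi(0)=0$, and $\psi=\phi(0)$ on $[1/2,1]$. The result satisfies (B3), because $\psi$ is uniformly continuous and weak convergence to a law with a density is uniform over halfspaces \citep{Rao62}.

\begin{Definition}
A \emph{summary} of $R_1$ values is a continuous map $T:[0,\infty)^{R_1}\to\BR$ such that $T(u)<T(v)$ whenever $u_r<v_r$ for every $r$.
\end{Definition}
By continuity, a summary is nondecreasing in each coordinate. Means, trimmed means, quantiles and extremes are all summaries. No symmetry, smoothness or ease of computation is required.

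\section{The $e$-values methodology}\label{sec:method}

\subsection{The selection algorithm}
Let $\hat\theta_{r,-j}$ be $\hat\theta_r$ with its $j$th coordinate set to zero.

\begin{Algorithm}\label{alg}
(Selection with depth $D$, summary $T$ and $R_1$ resamples)

\noindent 1. Compute $\hat e(\cM_*)=T\bigl(D(\hat\theta_1,\BG_n),\ldots,D(\hat\theta_{R_1},\BG_n)\bigr)$.

\noindent 2. For each $j$, compute $\hat e(\cM_{-j})=T\bigl(D(\hat\theta_{1,-j},\BG_n),\ldots,D(\hat\theta_{R_1,-j},\BG_n)\bigr)$.

\noindent 3. Return $\hat\cS=\{j:\hat e(\cM_{-j})<\hat e(\cM_*)\}$.
\end{Algorithm}
When $T$ is the mean, this is Algorithm 2 of MC in the form analysed in their Corollary 4.3.

\subsection{Limiting error probability}
Let $p\ge3$ and $\kappa\ge1$. Take independent $X,Y\sim\mathrm{Ga}(1/2)$ and $Z\sim\mathrm{Ga}(p/2-1)$, and set
\begin{equation}\label{eq:AB}
A=X+Y+Z,\qquad B=\kappa X+Z .
\end{equation}
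Let $\mathbf A=(A_1,\ldots,A_{R_1})$ and $\mathbf B=(B_1,\ldots,B_{R_1})$ collect independent copies of the pair $(A,B)$. For a depth with profile $\phi$, define
\[
q(p,\kappa,R_1;D,T)=P\bigl\{T(\phi(\mathbf B))<T(\phi(\mathbf A))\bigr\}.
\]

\begin{Proposition}\label{prop:limit}
Assume (A1)--(A3), and fix $p\ge3$, $R_1$, a depth $D$ and a summary $T$. As $n\to\infty$,
\[
P(j\in\hat\cS)\to\begin{cases}1,&j\in\cS_0,\\ q(p,\kappa_j,R_1;D,T),&j\notin\cS_0.\end{cases}
\]
The function $q$ is nondecreasing in $\kappa$, and $T(\phi(\mathbf B))\ne T(\phi(\mathbf A))$ almost surely.
\end{Proposition}

Thus all limiting errors are false selections, and $q$ is their probability. We define
\[
R^*(p,\kappa,\alpha)=\min\{R_1:\ q(p,\kappa,R_1;D,T)\le\alpha\text{ for some depth $D$ and summary $T$}\}.
\]
Statements about large $p$ concern these quantities, in which $n$ has already tended to infinity.

\paragraph{Remark}
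It is necessary to let $D$ depend on $\kappa$. For a fixed profile, $\BE\phi(B)\to0$ as $\kappa\to\infty$, while $\BE\phi(A)$ does not change. So no single depth serves every $V$ with the mean, even if $R_1\to\infty$, and the ordering in Theorem 4.3 of MC needs a condition on $V$. We do not use that theorem.

\section{Theoretical results}\label{sec:theory}

\subsection{The number of resamples}
The best attainable error is governed by the single quantity
\[
\Lambda=\Lambda(p,\kappa)=\kappa^{-1/2}\,\BE\Bigl(1-\frac{(\kappa-1)\chi^2_{p-1}}{p-3}\Bigr)_+^2 .
\]

\begin{Theorem}\label{thm:main}
Let $p\ge15$ and $\kappa\ge4/3$.
\begin{enumerate}
\item For every $R_1$, every depth $D$ and every summary $T$,
\[
q(p,\kappa,R_1;D,T)\ \ge\ \max\Bigl\{\tfrac12-\sqrt{17R_1\Lambda},\ \ \tfrac14e^{-113R_1\Lambda}\Bigr\}.
\]
\item There is a depth $D$, depending only on $p$ and $\kappa$ and with a Lipschitz profile, such that for every $R_1$,
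\[
q(p,\kappa,R_1;D,\mathrm{mean})\ \le\ e^{-R_1\Lambda/30000}.
\]
\end{enumerate}
\end{Theorem}

We have not tried to optimize the constants. Evaluating $\Lambda$ gives the rate \eqref{eq:N}.

\begin{Theorem}\label{thm:rate}
Uniformly over $p\ge15$, $\kappa\ge4/3$ and $0<\alpha\le1/8$,
\[
R^*(p,\kappa,\alpha)\ \asymp\ \frac{\log(1/\alpha)}{\Lambda(p,\kappa)}\ \asymp\ N(p,\kappa)\log(1/\alpha).
\]
\end{Theorem}

For fixed $\kappa$ and $\alpha$, the order in $p$ is therefore $1$, $p$ or $p^{5/2}e^{pI(\kappa)}$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$.

\subsection{Consequences for model selection}
The next result transfers these bounds from one predictor to the selected set.

\begin{Corollary}\label{cor:support}
Let $p\ge15$, $\kappa\ge4/3$ and $0<\alpha\le1$.
\begin{enumerate}
\item Consider the least $R_1$ for which some depth and summary ensure $\lim_n\BE|\hat\cS\triangle\cS_0|\le\alpha$ in every model satisfying (A1)--(A3) with $\max_j\kappa_j\le\kappa$. This number is $\asymp N(p,\kappa)\log(p/\alpha)$.
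\item In any model satisfying (A1)--(A3) in which some $j\notin\cS_0$ has $\kappa_j\ge\kappa$, every depth and summary give
\[
\limsup_nP(\hat\cS=\cS_0)\le\tfrac12+\sqrt{17R_1\Lambda(p,\kappa)} .
\]
\end{enumerate}
\end{Corollary}

One may also ask how much collinearity a given budget allows.

\begin{Corollary}\label{cor:budget}
Fix $0<\alpha\le1/8$ and let $\bar\kappa(p,R_1)=\sup\{\kappa:R^*(p,\kappa,\alpha)\le R_1\}$. As $p\to\infty$,
\[
\bar\kappa(p,p^\gamma)=2+(2+o(1))\sqrt{\frac{(\gamma-1)\log p}{p}}\quad\text{for each fixed }\gamma>1,
\]
and $\bar\kappa(p,2^p)\to\kappa_0$, where $\kappa_0\approx10.82$ is the root of $I(\kappa)=\log2$ in $(2,\infty)$.
\end{Corollary}

\subsection{Optimality of a single resample}
With $R_1=1$, the predictor is selected exactly when $B>A$. Whatever the depth and summary, the error is then
\[
P\{(\kappa-1)X>Y\}=\frac2\pi\arctan\sqrt{\kappa-1}.
\]
For $\kappa>2$ this cannot be improved asymptotically without exponentially many resamples.

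\begin{Theorem}\label{thm:one}
Let $p\ge15$ and $\kappa>2$. Take $0<\eta\le1/2$ small enough that
\[
k_\eta:=\frac{(\kappa-1)(1-\eta/2)}{1+\eta(\kappa+1)/2}\ \ge\ 1 .
\]
Then for every $R_1$, every depth $D$ and every summary $T$,
\[
q(p,\kappa,R_1;D,T)\ \ge\ \frac2\pi\arctan\sqrt{k_\eta}-\frac{R_1}{\eta}\,e^{-(p-4)\eta^2/9}.
\]
Consequently, if $\kappa>2$ is fixed, $p\to\infty$ and $\log R_1=o(p)$, then
\[
\inf_{D,T}\,q(p,\kappa,R_1;D,T)\ \to\ \frac2\pi\arctan\sqrt{\kappa-1}\ >\ \frac12 .
\]
\end{Theorem}

The proof rests on an exact inequality of Erd\H os--Ko--Rado type. Call $\cE\subseteq\BR^{R_1}$ \emph{decreasing} if $\delta\in\cE$ and $\delta'\le\delta$ imply $\delta'\in\cE$.

\begin{Lemma}\label{lem:circle}
Let $k\ge1$ and $\delta_r=kX_r-Y_r$ for $r\le R_1$, where all the $X_r,Y_r$ are independent $\mathrm{Ga}(1/2)$ variables. If $\cE\subseteq\BR^{R_1}$ is a decreasing Borel set disjoint from $-\cE$, then
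\[
P\{(\delta_1,\ldots,\delta_{R_1})\in\cE\}\ \le\ P(\delta_1<0)=\frac2\pi\arctan k^{-1/2}.
\]
\end{Lemma}

\section{Numerical illustration}\label{sec:example}
The linear model experiments of MC use predictors with correlations $\rho^{|i-j|}$. Every predictor other than the first and last then has $\kappa=(1+\rho^2)/(1-\rho^2)$. Table~\ref{tab} evaluates our formulas at their three values of $\rho$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
\hline
$\rho$ & $\kappa$ & Error with one resample & Order of $R^*$ in $p$, for fixed $\alpha$\\\hline
0.5 & 1.67 & 0.44 & $1$\\
0.7 & 2.92 & 0.60 & $p^{5/2}e^{pI}$, $I\approx0.087$\\
0.9 & 9.53 & 0.79 & $p^{5/2}e^{pI}$, $I\approx0.630$\\\hline
\end{tabular}
\caption{Limiting behaviour for an interior irrelevant predictor in an autoregressive design}
\label{tab}
\end{table}

The bounds have force at moderate $p$. Take $p=60$ and $\rho=0.9$, with the first five predictors relevant, as in MC. Inequality \eqref{eq:Lnum} below gives $\Lambda(60,9.5)<3\times10^{-21}$. By Theorem~\ref{thm:main}, for any depth, any summary and any $R_1\le10^{15}$, each of the 54 interior irrelevant predictors is selected with limiting probability above $0.49$.

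MC report an average model size near five for this design, at $n=R=R_1=1000$ and $\tau_n=\log n$. Our bound concerns the limit $n,R\to\infty$ with an exactly affine invariant depth, so it does not describe that experiment directly. We have not rerun the experiment and do not know what accounts for the difference.

\section{Conclusion}\label{Section:Conclusion}\label{sec:conclusion}
Under Gaussian limits, we have found how far Algorithm~\ref{alg} can be improved by changing its depth and its summary. Its Monte Carlo cost is moderate up to variance inflation $2$ and exponential in $p$ beyond. In the exponential regime, averaging over any subexponential number of resamples brings no asymptotic gain.

These are bounds on a method. With $p$ fixed, thresholding Wald statistics at a slowly diverging level is consistent and needs no resampling. The bounds show that a fast version for correlated predictors must change more than the depth and the summary. They do not cover a margin in the comparison \citep[Section 4.2]{MC22}, scores that standardize each coordinate separately \citep{MBMC18}, or the replacement of plain resampling by importance sampling or numerical integration.

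We leave open the corresponding rates for a reference sample of fixed size and for non-Gaussian elliptical limits.

\appendix
\section{Proofs of theoretical results}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Apply the map $x\mapsto(a_n/\tau_n)(x-\hat\theta)$, which preserves depths by (B1). Let $\zeta_r$ and $\BG_n'$ be the images of $\hat\theta_r$ and $\BG_n$. By (A2) and (A3), $\BG_n'$ converges weakly in probability to $\cN(0,V)$. Passing to almost surely convergent subsequences and using (B3) gives
\begin{equation}\label{eq:unif}
\sup_x|D(x,\BG'_n)-\phi(x^TV^{-1}x/2)|\to0\quad\text{in probability}.
\end{equation}
Also, $\zeta_1,\ldots,\zeta_{R_1}$ converge jointly to independent $\cN(0,V)$ vectors. The image of $\hat\theta_{r,-j}$ is
\[
\zeta_r-\zeta_{rj}e_j-(a_n/\tau_n)(e_j^T\hat\theta)\,e_j .
\]
If $j\in\cS_0$, the last term diverges and all these depths tend to zero. The limiting full model depths are positive, so $P(j\in\hat\cS)\to1$.

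If $j\notin\cS_0$, the last term is $O_P(1/\tau_n)$. Write the limit of $\zeta_r$ as $V^{1/2}W$ with $W\sim\cN(0,I_p)$. The two limiting depths are $\phi(\|W\|^2/2)$ and $\phi(\|QW\|^2/2)$, where
\[
Q=I_p-uv^T,\qquad u=V^{-1/2}e_j,\qquad v=V^{1/2}e_j .
\]
Here $v^Tu=1$ and $\|u\|^2\|v\|^2=\kappa_j$. The matrix $Q^TQ$ acts as the identity on the orthogonal complement of a plane containing $u$ and $v$. It annihilates $u$, and its trace is $p-2+\kappa_j$. Its eigenvalues are therefore $\kappa_j$, $0$, and $1$ repeated $p-2$ times. In an eigenbasis, $(\|W\|^2/2,\|QW\|^2/2)$ takes the form \eqref{eq:AB}.

The pair $(A,B)$ has a density. For each real $c$, the set $\{b:T(\phi(b))=c\}$ meets each line parallel to $(1,\ldots,1)$ at most once, so it is Lebesgue null. By Fubini's theorem ties have probability zero, and the continuous mapping theorem gives the stated limit. Finally, raising $\kappa$ increases $B$ and leaves $A$ unchanged, so it cannot lower $q$.
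\end{proof}

From now on $p\ge15$, and we put
\[
k=\kappa-1>0,\qquad m=\frac{p-2}2,\qquad \nu=\frac{p-3}2\ge6,\qquad U\sim\mathrm{Ga}(\nu+1).
\]
For $x>0$ let
\begin{equation}\label{eq:L}
L(x)=\BE(1-U/x)_+^2=\frac{x^{\nu+1}}{\Gamma(\nu+1)}\int_0^1(1-y)^2y^\nu e^{-xy}\,dy .
\end{equation}
Then $\Lambda=\kappa^{-1/2}L(\nu/k)$, and the integral formula shows that
\begin{equation}\label{eq:scale}
L(\lambda x)\le\lambda^{\nu+1}L(x)\qquad(\lambda\ge1).
\end{equation}
For $a,t>0$, let $f_-(a,t)$ and $f_+(a,t)$ be the density of $(A,B)$ at $(a+t,a)$ and at $(a,a+t)$. Thus $f_-$ describes a step towards the center and $f_+$ the reverse step. Write $\ell=f_+/f_-$. Double integrals are over $a,t>0$.

\begin{Lemma}\label{lem:density}
For all $a,t>0$,
\begin{gather}
e^t\Bigl(1-\frac t{ka}\Bigr)_+^{\nu}\le\ell(a,t)\le e^t\Bigl(1-\frac t{ka}\Bigr)_+^{\nu-1/2},\label{eq:ratio}\\
f_-(a,t)\le\kappa^{-1/2}g_{\nu+1}(a)\,g_{1/2}(t).\label{eq:fup}
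\end{gather}
If $ka\le\nu$, then also
\begin{equation}\label{eq:flow}
f_-(a,t)\ge\kappa^{-1/2}g_{\nu+1}(a)\,\frac{e^{-t}}{\sqrt{\pi(t+1/2)}} .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\xi\sim\mathrm{Beta}(1/2,m)$ and $J(a,t)=\BE(t+ka\xi/\kappa)^{-1/2}$. For $a>0$, the substitution $x=a\xi/\kappa$ gives
\[
K(a,t):=\frac1{\pi\Gamma(m)}\int_0^{a/\kappa}\frac{(a-\kappa x)^{m-1}}{\sqrt{x(t+kx)}}\,dx=\frac{a^\nu J(a,t)}{\sqrt{\pi\kappa}\,\Gamma(\nu+1)} .
\]
Set $K(a,t)=0$ for $a\le0$.

To compute $f_-$, write $(X,Y,Z)=(x,\ t+kx,\ a-\kappa x)$. To compute $f_+$, write $(X,Y,Z)=(x+t/k,\ kx,\ a'-\kappa x)$ with $a'=a-t/k$. Both changes of variables have unit Jacobian, and in both $XY=x(t+kx)$. The sums $X+Y+Z$ are $a+t$ and $a$ respectively. Integrating out $x$,
\[
f_-(a,t)=e^{-a-t}K(a,t),\qquad f_+(a,t)=e^{-a}K(a',t).
\]
For $0<a'<a$ we have $1\le J(a',t)/J(a,t)\le(a/a')^{1/2}$, which proves \eqref{eq:ratio}. The bound $J\le t^{-1/2}$ proves \eqref{eq:fup}. Since $\BE\xi=1/(2\nu+2)$, Jensen's inequality gives $J\ge(t+1/2)^{-1/2}$ when $ka\le\nu$. This proves \eqref{eq:flow}.
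\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Part 1.} Define the one-sided Hellinger quantity
\[
h=\iint\bigl(\sqrt{f_-}-\sqrt{f_+}\bigr)_+^2 .
\]
We first bound $q$ in terms of $h$, and then $h$ in terms of $\Lambda$.

Let $E=\{T(\phi(\mathbf B))>T(\phi(\mathbf A))\}$, so that $q=1-P(E)$. Modify the pairs independently. When $(A_r,B_r)=(a,a+t)$ and $f_+(a,t)>f_-(a,t)$, exchange $A_r$ and $B_r$ with probability $(f_+-f_-)/(2f_+)$. An exchange raises $A_r$ and lowers $B_r$, so it preserves $E$. Hence the modified law $\tilde P$ satisfies $P(E)\le\tilde P(E)$.

The modified densities $\tilde f_\pm$ both equal $(f_++f_-)/2$ where $f_+>f_-$, and equal $f_\pm$ elsewhere. Let $\tilde P'$ be the image of $\tilde P$ under exchange of the whole vectors $\mathbf A$ and $\mathbf B$. The Hellinger affinity between the laws of one pair under $\tilde P$ and $\tilde P'$ is
\[
2\iint\sqrt{\tilde f_+\tilde f_-}=1-\iint\Bigl(\sqrt{\tilde f_-}-\sqrt{\tilde f_+}\Bigr)^2=1-h .
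\]
The event $E$ is disjoint from its own image under the exchange, so $\tilde P'(E)\le1-\tilde P(E)$. Affinities multiply over products. By Le Cam's inequality, two laws with affinity $\varrho$ are within $\sqrt{1-\varrho^2}$ in total variation \citep[Section 2.4]{Tsy09}. Therefore
\[
2\tilde P(E)-1\le\tilde P(E)-\tilde P'(E)\le\sqrt{1-(1-h)^{2R_1}} .
\]
Using $1-(1-h)^{2R_1}\le2R_1h$ and $1-\sqrt{1-y}\ge y/2$, we obtain
\begin{equation}\label{eq:lecam}
q\ge\max\Bigl\{\tfrac12-\sqrt{R_1h/2},\ \tfrac14(1-h)^{2R_1}\Bigr\}.
\end{equation}

To bound $h$, put $s=t/\nu$ and $w=kae^{-s/2}/\nu$. We claim that
\begin{equation}\label{eq:claim}
(1-\ell)_+\le(1+t)\,e^{s/2}(1-w)_+ .
\end{equation}
By \eqref{eq:ratio} and the inequality $e^s-se^{s/2}\ge1$,
\[
\ell^{1/\nu}\ge e^s-se^{s/2}/w\ge1-se^{s/2}(1/w-1).
\]
If $w\ge1$, then $\ell\ge1$ and the claim holds. If $w<1$, Bernoulli's inequality gives $1-\ell\le\min\{1,C(1/w-1)\}$ with $C=te^{s/2}$. This minimum is at most $(1+C)(1-w)$: use its first term when $w\le C/(1+C)$ and its second otherwise. This proves \eqref{eq:claim}.

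Now $(1-\sqrt\ell)_+\le(1-\ell)_+$. Applying \eqref{eq:fup}, \eqref{eq:claim} and \eqref{eq:scale} in turn,
\begin{align*}
h&\le\kappa^{-1/2}\int_0^\infty g_{1/2}(t)(1+t)^2e^{t/\nu}\,L\bigl(e^{t/(2\nu)}\nu/k\bigr)\,dt\\
&\le\Lambda\int_0^\infty g_{1/2}(t)(1+t)^2\exp\Bigl\{\frac t2+\frac{3t}{2\nu}\Bigr\}dt
\ \le\ \Lambda\,\BE\bigl[(1+Y)^2e^{3Y/4}\bigr].
\end{align*}
The last expectation equals $2\BE(1+4Y)^2=34$. Thus $h\le34\Lambda$, which gives the first bound.

Since $k\ge1/3$, we also have $h\le\iint f_-=P(Y>kX)\le2/3$. By convexity, $-\log(1-h)\le\frac32h\log3$. Hence $(1-h)^{2R_1}\ge e^{-113R_1\Lambda}$, which gives the second bound.

\medskip\noindent\textit{Part 2.} We first locate the region on which the depth should concentrate. Let $x_0=(\nu-1/2)/k$ and $H(y)=P\{U\le(1-y)x_0\}$ for $0\le y\le1$. The function $H$ is continuous and decreases to zero. It is log-concave because $U$ has a log-concave density. Choose $\varepsilon\in(0,1)$ with $H(\varepsilon)=H(0)/e$. Then $H(y)\le H(0)e^{-y/\varepsilon}$ for $y\ge\varepsilon$, and so
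\[
L(x_0)=\int_0^12yH(y)\,dy\le H(0)\varepsilon^2(1+4/e)\le7\varepsilon^2H(\varepsilon).
\]
By \eqref{eq:scale}, $L(\nu/k)\le e^{(\nu+1)/(2\nu-1)}L(x_0)\le2L(x_0)$. With $x_1=(1-\varepsilon)x_0$ and $F=\kappa^{-1/2}P(U\le x_1)$, it follows that
\begin{equation}\label{eq:eps}
\Lambda\le14\,\varepsilon^2F .
\end{equation}

Define
\[
\phi_0(a)=(1+x_1-a)\,\mathbf 1\{a\le x_1\},\qquad d(a,t)=\phi_0(a)-\phi_0(a+t).
\]
For $a>x_1$ we have $d=0$. For $a\le x_1$ we have
\begin{equation}\label{eq:d}
\min(1,t)\le d(a,t)\le1+t,\qquad \ell(a,t)\le e^{t(1-x_0/a)}\le e^{-\varepsilon t}.
\end{equation}
The first statement holds because $d=t$ if $a+t\le x_1$, and $1\le d<1+t$ otherwise. The second follows from \eqref{eq:ratio}.

Let $S=\phi_0(B)-\phi_0(A)$ and $\lambda=\varepsilon/100$. Pairing each step with its reverse gives
\begin{align*}
1-\BE e^{-\lambda S}&=\iint f_-\bigl[(1-e^{-\lambda d})-\ell(e^{\lambda d}-1)\bigr]\\
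&=\iint f_-(1-\ell)(1-e^{-\lambda d})-\iint f_-\,\ell\,(2\cosh\lambda d-2).
\end{align*}
Both integrands vanish for $a>x_1$ and are nonnegative for $a\le x_1$.

In the first integral keep only $t\ge1$. There \eqref{eq:d} gives $(1-\ell)(1-e^{-\lambda d})\ge(1-e^{-\varepsilon})(1-e^{-\lambda})\ge0.6\,\varepsilon\lambda$. By Jensen's inequality,
\[
\int_1^\infty\frac{e^{-t}\,dt}{\sqrt{\pi(t+1/2)}}\ge\frac{e^{-1}}{\sqrt{5\pi/2}}>0.13 .
\]
So by \eqref{eq:flow} the first integral is at least $0.078\,\varepsilon\lambda F$.

In the second integral use $\ell\le1$, $2\cosh y-2\le y^2e^y$, \eqref{eq:d} and \eqref{eq:fup}. It is at most
\[
\lambda^2F\,\BE\bigl[(1+Y)^2e^{\lambda(1+Y)}\bigr]\le\lambda^2F\,e^{\lambda}(1-\lambda)^{-5/2}\cdot\tfrac{11}4\le3\lambda^2F .
\]
Together with \eqref{eq:eps}, these estimates give
\begin{equation}\label{eq:mgf}
1-\BE e^{-\lambda S}\ge0.00048\,\varepsilon^2F>\Lambda/30000 .
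\end{equation}

It remains to turn $\phi_0$ into a profile. For $0<\delta<1$, replace its jump by a linear descent on $[x_1,x_1+\delta]$ and add $\delta e^{-a}$. The resulting $\phi_\delta$ is a Lipschitz profile, so it belongs to a depth by Section~\ref{sec:prelim}. As $\delta\to0$, these profiles are uniformly bounded and converge pointwise to $\phi_0$. By dominated convergence, $S_\delta=\phi_\delta(B)-\phi_\delta(A)$ satisfies $1-\BE e^{-\lambda S_\delta}>\Lambda/30000$ for some $\delta$ depending only on $p$ and $\kappa$. For this depth and the mean, Markov's inequality gives
\[
q\le\bigl(\BE e^{-\lambda S_\delta}\bigr)^{R_1}\le e^{-R_1\Lambda/30000}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For $\alpha\le1/8$ we have $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$. Theorem~\ref{thm:main} then gives
\[
\frac{\log(1/\alpha)}{339\,\Lambda}\le R^*(p,\kappa,\alpha)\le\Bigl\lceil\frac{30000\log(1/\alpha)}{\Lambda}\Bigr\rceil .
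\]
Since $\Lambda\le1$, it remains to show that $\Lambda\asymp1/N$.

Suppose that $1/3\le k\le1$. Then
\[
L(\nu/k)\le\BE(1-kU/\nu)^2=(1-k-k/\nu)^2+k^2(\nu+1)/\nu^2 .
\]
The event $\{U\le\nu-\sqrt\nu\}$ has positive probability for each $p$. By the central limit theorem, this probability is bounded below uniformly in $p$. On the event, $1-kU/\nu\ge1-k+k/\sqrt\nu$. Hence $\Lambda\asymp(1-k)^2+1/p\asymp1/N$.

Suppose that $k\ge1$. Put $x=\nu/k$ and $b=\nu-x\ge0$. By \eqref{eq:L},
\[
L(x)=\frac{x^{\nu+1}e^{-x}}{\Gamma(\nu+1)}\int_0^1y^2(1-y)^\nu e^{xy}\,dy .
\]
The factor $(1-y)^\nu e^{xy}$ is at most $e^{-by-\nu y^2/2}$. For $y\le1/2$ it is at least $e^{-by-\nu y^2}$, and we apply this on $y\le1/(b+\sqrt\nu)$. The integral is therefore $\asymp(b+\sqrt\nu)^{-3}$. For $k>1$, the upper estimate also gives the explicit bound
\begin{equation}\label{eq:Lnum}
\Lambda\le\frac{2\,x^{\nu+1}e^{-x}}{\sqrt\kappa\;\Gamma(\nu+1)\,(\nu-x)^3}.
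\end{equation}
By Stirling's formula, $x^{\nu+1}e^{-x}/\Gamma(\nu+1)\asymp k^{-1}\sqrt\nu\,e^{-2\nu I(\kappa)}$. As $\kappa\asymp k$ and $2\nu=p-3$,
\[
\Lambda\asymp p^{-1}\bigl(1+\sqrt p\,(1-1/k)\bigr)^{-3}\,k^{-3/2}e^{-(p-3)I(\kappa)} .
\]
Finally $e^{3I(\kappa)}\asymp k^{3/2}$, so $\Lambda\asymp1/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:support}]
By Proposition~\ref{prop:limit},
\[
\lim_n\BE|\hat\cS\triangle\cS_0|=\sum_{j\notin\cS_0}q(p,\kappa_j,R_1;D,T)\le p\,q(p,\kappa,R_1;D,T).
\]
Equality holds when $\theta_0=0$ and every $\kappa_j=\kappa$. Such a model exists. The common variance inflation factor of an equicorrelation matrix $\Sigma$ runs continuously from $1$ to $\infty$ as the correlation runs over $[0,1)$. Take \eqref{eq:lm} with standard normal errors and $n^{-1}\mathbf X^T\mathbf X\to\Sigma$, and resample the least squares estimate from $\cN(\hat\theta,\tau_n^2(\mathbf X^T\mathbf X)^{-1})$.

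The least $R_1$ in part 1 is therefore $R^*(p,\kappa,\alpha/p)$. Theorem~\ref{thm:rate} applies because $\alpha/p\le1/8$. Part 2 follows from $P(\hat\cS=\cS_0)\le1-P(j\in\hat\cS)$, Proposition~\ref{prop:limit} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
By Proposition~\ref{prop:limit}, $R^*$ is nondecreasing in $\kappa$. We have $I(2+y)=y^2/4+O(y^3)$. So at $\kappa=2+c\sqrt{\log p/p}$, with $c>0$ fixed, Theorem~\ref{thm:rate} gives $R^*=p^{1+c^2/4+o(1)}$. This proves the first statement. For fixed $\kappa>2$ it gives $p^{-1}\log R^*\to I(\kappa)$. Since $I$ increases strictly from $0$ to $\infty$ on $(2,\infty)$, the second statement follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
Define $\omega_0\in(0,\pi/2]$ by $\cos\omega_0=(k-1)/(k+1)$. Each pair $(X_r,Y_r)$ consists of the halved squares of two independent standard normal variables. In polar coordinates,
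\[
\delta_r=\rho_r(\cos\omega_0+\cos\omega_r),
\]
where the $\rho_r>0$ are independent of the angles $\omega_r$, and these are independent and uniform on the circle $\BR/2\pi\mathbb Z$. In particular $P(\delta_1<0)=\omega_0/\pi=(2/\pi)\arctan k^{-1/2}$.

Rotate all the angles together, setting $\delta_r(s)=\rho_r(\cos\omega_0+\cos(\omega_r+s))$. For each $s$, the vector $\delta(s)$ has the law of $\delta$. It therefore suffices to show that, for every outcome, $\Sigma=\{s:\delta(s)\in\cE\}$ has length at most $2\omega_0$.

If $s$ and $s'$ are at circular distance at least $2\omega_0$, then for every $r$,
\[
\cos(\omega_r+s)+\cos(\omega_r+s')\ge-2\bigl|\cos\tfrac{s-s'}2\bigr|\ge-2\cos\omega_0 .
\]
Thus $-\delta(s')\le\delta(s)$. If both $s$ and $s'$ were in $\Sigma$, the decreasing set $\cE$ would contain both $\delta(s')$ and $-\delta(s')$, which is excluded. So any two points of $\Sigma$ are at distance less than $2\omega_0$.

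If $\Sigma$ is nonempty, fix $s_0\in\Sigma$. Then $\Sigma\subseteq(s_0-2\omega_0,s_0+2\omega_0)$. For $0<t<2\omega_0$, the points $s_0+t$ and $s_0+t-2\omega_0$ are at distance exactly $2\omega_0$, since $2\omega_0\le\pi$. At most one of them lies in $\Sigma$. Hence $\Sigma$ has length at most $2\omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
We first replace $Z$ by a variable whose log-density is Lipschitz. Let $\sigma=m-1=(p-4)/2$. The concave function $\log g_m$ has slope $\eta$ at $z_1=\sigma/(1+\eta)$ and slope $-\eta$ at $z_2=\sigma/(1-\eta)$. Define $\hat g$ on $\BR$ by keeping $\log g_m$ on $[z_1,z_2]$ and continuing it along these two tangents. Then $\hat g\ge g_m$, and $\log\hat g$ is $\eta$-Lipschitz.

We have $g_m(\sigma u)=g_m(\sigma)e^{-\sigma(u-1-\log u)}$ and $g_m(\sigma)\le(2\pi\sigma)^{-1/2}\le1/2$. For $\eta\le1/2$, differentiation in $\eta$ shows that $u-1-\log u\ge2\eta^2/9$ at $u=1/(1\pm\eta)$. The total variation distance between $g_m$ and $\hat g/\!\int\hat g$ is thus at most
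\[
\int\hat g-1\le\frac{g_m(z_1)+g_m(z_2)}\eta\le\frac1\eta\,e^{-(p-4)\eta^2/9}=:\epsilon_p .
\]
Let $\hat P$ be the law under which each $Z_r$ has density $\hat g/\!\int\hat g$. Extend $\phi$ by $\phi(a)=\phi(0)$ for $a<0$. For $E=\{T(\phi(\mathbf B))>T(\phi(\mathbf A))\}$ we get
\begin{equation}\label{eq:tv}
q=1-P(E)\ge1-\hat P(E)-R_1\epsilon_p .
\end{equation}

Next we condition on midpoints. Put $\mu=(\kappa+1)/2$ and
\[
M=\frac{A+B}2=Z+\mu X+\frac Y2,\qquad \Delta=B-A=kX-Y .
\]
Under $\hat P$ and given $M$, the pair $(X,Y)$ has density proportional to
\[
g_{1/2}(x)\,g_{1/2}(y)\,\hat g(M-\mu x-y/2).
\]
Because $\log\hat g$ is $\eta$-Lipschitz, the marginal density of $X$ divided by $g_{1/2}(x)e^{-\mu\eta x}$ is nondecreasing. Likewise, the conditional density of $Y$ given $X$, divided by $g_{1/2}(y)e^{\eta y/2}$, is nonincreasing. A monotone likelihood ratio implies stochastic ordering. So by generating $X$ and then $Y$ from quantile functions, we may arrange that
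\[
X\ge\frac{X^\circ}{1+\mu\eta},\qquad Y\le\frac{Y^\circ}{1-\eta/2},\qquad\text{and hence}\qquad \Delta\ge\frac{k_\eta X^\circ-Y^\circ}{1-\eta/2},
\]
where $X^\circ,Y^\circ$ are independent $\mathrm{Ga}(1/2)$ variables, independent of $M$. Do this independently for each of the $R_1$ pairs.

Given the vector $\mathbf M$ of midpoints, $E$ occurs exactly when $(\Delta_1,\ldots,\Delta_{R_1})$ lies in
\[
\cE=\bigl\{\delta:\ T(\phi(\mathbf M+\delta/2))>T(\phi(\mathbf M-\delta/2))\bigr\}.
\]
This set is open, decreasing and disjoint from $-\cE$, and the same holds for $(1-\eta/2)\cE$. The coupling and Lemma~\ref{lem:circle} give $\hat P(E\mid\mathbf M)\le(2/\pi)\arctan k_\eta^{-1/2}$. With \eqref{eq:tv}, this proves the stated inequality.

If $\log R_1=o(p)$, let $p\to\infty$ and then $\eta\to0$. This shows that the lower limit of $\inf_{D,T}q$ is at least $(2/\pi)\arctan\sqrt k$. The summary $T(u)=u_1$ attains this value for every $p$.
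\end{proof}

\end{document}
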